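# One reaction per edge: a short proof that successful synthesis probability is hard to compute

Claude

*Autonomous unpublished manuscript*

## Abstract

Successful synthesis probability (SSP) is the probability that a retrosynthesis search graph contains at least one plan which works. Tripp et al. (2024) proved that SSP cannot be computed in polynomial time unless P = NP, by encoding 3-SAT in a multi-step search graph and asking whether SSP is positive. In this paper we ask instead whether SSP is less than one. This gives a five-sentence proof of the same theorem, in which each edge of a graph becomes one reaction and there are no intermediate molecules or dummy reactions. We then give similarly short proofs that testing positivity is NP-hard, and that computing SSP stays NP-hard when all outcomes are independent.

## 1 Introduction

Retrosynthesis algorithms look for ways to make a target molecule from molecules which can be bought. Reactions can fail and orders can go unfilled, so a good search should return several plans. Tripp et al. (2024) score such a search by its *successful synthesis probability* (SSP), which they estimate by sampling. Their main theorem (Theorem 3.1 in their paper) justifies this choice: exact computation is NP-hard.

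Their proof passes through an auxiliary theorem, that it is hard to decide whether synthesis can ever *succeed*. This requires plans with many steps, so the reduction builds a layer of clause molecules, complementary pairs of literal molecules, and dummy reactions to connect them. None of this structure is needed for the main theorem, because deciding whether synthesis can ever *fail* is already hard when every plan has at most one step.

First, in section 2 we recall the definitions and the one result which we use without proof. Next, in section 3 we prove the theorem and compare the two reductions. Finally, in section 4 we state two stronger results, one of which is the auxiliary theorem above.

## 2 Background: search graphs and SSP

A *reaction* $m\Rightarrow m_1+\dots+m_j$ makes a product $m$ from a non-empty set of other molecules, its reactants. We also write $m\Rightarrow A$ when the set of reactants is $A$. A *search graph* $\mathcal G'$ has a node for each of finitely many molecules and reactions, with arrows from products to reactions and from reactions to reactants. Every node is reachable from the *target* $m_\star$, and cycles are allowed.

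A *synthesis plan* for $m_\star$ is an acyclic subgraph rooted at $m_\star$ in which each molecule has at most one child reaction and each reaction keeps all its reactants. The molecules with no child in the plan are its *starting molecules*.

A *feasibility model* $\xi_f$ is a distribution over which reactions are feasible, and a *buyability model* $\xi_b$ is a distribution over which molecules are buyable. Outcomes within either model may be correlated. A plan is *successful* if its reactions are all feasible and its starting molecules are all buyable. The quantity of interest is

$$
\mathrm{SSP}=\mathbb P_{\xi_f,\xi_b}\left[\,\mathcal G'\text{ contains a successful plan for }m_\star\,\right],
$$

which Tripp et al. denote by $\mathrm{SSP}(\mathcal P_{m_\star}(\mathcal G');\xi_f,\xi_b)$.

Like the original proof, ours starts from one problem on Karp's list. A set of vertices is *independent* if it does not contain both ends of any edge.

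**Fact 2.1** (Karp, 1972). *Given a graph $H=(V,E)$ and an integer $k$, it is NP-complete to decide whether $H$ has an independent set of size $k$.*

Karp states this for cliques, which are the independent sets of the complement graph. We write $n=|V|$ and assume that $H$ has no isolated vertices and that $1\le k\le n$. This loses nothing: deleting an isolated vertex and lowering $k$ by one preserves the answer, and other values of $k$ are trivial.

## 3 A one-step reduction

### 3.1 Main result

The idea is to choose the reactions so that the inventories from which the target cannot be made are precisely the independent sets of $H$.

**Theorem 3.1.** *If $\mathrm P\ne\mathrm{NP}$, then no algorithm computes SSP for arbitrary $\xi_f,\xi_b$ in time polynomial in the number of nodes of $\mathcal G'$. This holds even if every reaction is always feasible and makes $m_\star$ directly from two reactants.*

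*Proof.* Given $H$ and $k$, create one always-feasible reaction $m_\star\Rightarrow u+v$ for each edge $uv$. Let the set of buyable molecules be a uniformly random $k$-element subset $S$ of $V$. Since $m_\star$ cannot be bought and vertices can only be bought, a successful plan exists exactly when $S$ contains both ends of an edge. Hence

$$
\mathrm{SSP}<1\iff H\text{ has an independent set of size }k .
$$

The search graph has $1+n+|E|$ nodes, so a polynomial-time algorithm for SSP would solve the problem of Fact 2.1 in polynomial time. ∎

The first sentence of Theorem 3.1 is the full theorem of Tripp et al., and the second is an additional restriction under which it still holds.

For example, let $H$ be the path with edges $uv$ and $vw$, and let $k=2$. The reactions are $m_\star\Rightarrow u+v$ and $m_\star\Rightarrow v+w$. Of the three possible inventories only the independent set $\{u,w\}$ fails, so $\mathrm{SSP}=2/3$.

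### 3.2 Has the difficulty moved elsewhere?

**The buyability model.** A hardness result for arbitrary models would say little if the model itself were hard to use. The model in the original proof supports marginals and conditional sampling, and so does ours. It is specified by $V$ and $k$ alone and does not depend on the edges of $H$. For disjoint $A,D\subseteq V$,

$$
\mathbb P\left[A\subseteq S,\ D\cap S=\emptyset\right]=\binom{n-|A|-|D|}{k-|A|}\Big/\binom nk , \tag{1}
$$

where out-of-range binomial coefficients are zero. Conditioned on this event, $S\setminus A$ is a uniformly random $(k-|A|)$-element subset of $V\setminus(A\cup D)$. Theorem 3.1 therefore holds whether the algorithm receives a description of the model or queries it for joint and conditional probabilities. Access to samples does not help an always-correct algorithm either, since the reduction can answer each request with any fixed outcome of positive probability.

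**The starting problem.** The saving does not come from replacing 3-SAT by independent set. Given a 3-CNF formula, create one always-feasible reaction $m_\star\Rightarrow C$ for each clause $C$, viewed as a set of literals. Draw a uniformly random assignment and let the *false* literals be the buyable molecules. A successful plan exists exactly when some clause is violated, so $\mathrm{SSP}<1$ if and only if the formula is satisfiable. We prefer independent sets because they also remove the need for literals.

### 3.3 Why is the proof shorter?

Table 1 compares the two reductions.

| | Tripp et al. (2024) | Section 3.1 |
|---|---|---|
| Cited result | Karp (1972) | Karp (1972) |
| Question asked | Is $\mathrm{SSP}>0$? | Is $\mathrm{SSP}<1$? |
| Molecules besides $m_\star$ | one per clause, two per variable | one per vertex |
| Reactions | one joining all clauses, three dummies per clause | one per edge |
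| Reactions in a successful plan | number of clauses plus one | one |
| Role of the inventory | encodes the witness through pairs of literals | is the witness |

*Table 1: Ingredients of the two proofs.*

The difference comes from the question asked. Suppose that $m_\star$ is never buyable and that every reaction is always feasible and has product $m_\star$. Then $\mathrm{SSP}>0$ exactly when the reactants of some reaction are jointly buyable with positive probability, which takes one query per reaction to check. For models whose joint probabilities are easy to compute, a proof through positivity therefore needs a more elaborate graph. Failure, in contrast, requires all reactions to be blocked by the same inventory, and this is already a hard constraint problem.

## 4 Two stronger statements

The original argument also shows that positivity is hard to decide (Tripp et al., 2024, Theorem D.1). We did not need this statement, but a random $k$-element subset proves it too.

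**Theorem 4.1.** *If $\mathrm P\ne\mathrm{NP}$, then no algorithm decides whether $\mathrm{SSP}>0$ for arbitrary $\xi_f,\xi_b$ in time polynomial in the number of nodes of $\mathcal G'$.*

Both the original reduction and ours use correlated buyabilities, so it is natural to ask whether correlation causes the hardness. One more line of arithmetic shows that it does not.

**Theorem 4.2.** *Theorem 3.1 remains true when buyability outcomes are required to be independent.*

The proofs are in Appendices A.1 and A.2.

## 5 Related Work

The closest work is the original proof, which Tripp et al. (2024) credit to Krzysztof Maziarz. We keep its idea of making all reactions feasible and letting the random inventory guess a witness. The 3-SAT variant in section 3.2 also uses its distribution on literals, together with the standard observation that a CNF formula is satisfiable exactly when its negation, a DNF formula, is not a tautology. We are not aware of another published proof for SSP itself.

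With independent outcomes, SSP is a system reliability, and the reliability literature offers two other routes to the theorem. The first is to invoke the #P-completeness of counting the solutions of a monotone 2-CNF formula, or equivalently the independent sets of a graph (Valiant, 1979; Provan & Ball, 1983). Our encoding of edges as reactions is the standard one from that setting. This route is brief only because the cited theorem does the work: even the recent simplified reduction to unrestricted #2SAT by Bannach et al. (2026) uses inclusion–exclusion and parity constraints.

The second route recovers an extremal set, or its size, from reliabilities at suitably chosen probabilities (see Ball, 1986). Lopuhaä-Zwakenberg (2023, Theorem 3.6) argues in this way for AND/OR fault trees, starting from the hardness of finding minimal cut sets. This route needs an arithmetic decoding step, which our main proof avoids by fixing the size of the inventory in advance. Theorem 4.2 does follow this route, using Valiant's device of reading the coefficients of a polynomial from one large value. Its conclusion also follows from the counting results above, and we do not claim it as new.

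Two further ingredients have appeared elsewhere. The probability that a random $k$-element set is a vertex cover is the "cumulative spectrum" which Vaisman et al. (2015) use for approximate counting. The rule "a vertex is obtained from all its neighbours" in Appendix A.1 is a classical encoding of vertex cover, used for database keys (Lucchesi & Osborn, 1978) and for target set selection (Chen, 2009).

## 6 Discussion, Limitations, and Future Work

In this paper we proved the hardness of SSP with one type of reaction and no calculation. The ingredients are classical. Our contribution is to observe that testing for failure, on an inventory of fixed size, removes both the layered graph of the original proof and the arithmetic of the reliability proofs.

Like the original result, ours concerns worst-case abstract search graphs and says nothing about which graphs arise in chemistry. It also does not conflict with estimating SSP to small additive error by sampling, because the gap between SSP and 1 in our reduction can be exponentially small. A natural direction for future work is to identify properties of real search graphs which allow exact computation.

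## Appendix A: Proofs and Theoretical Results

Throughout this appendix, $(H,k)$ is an instance as in section 2, $N(v)$ is the set of neighbours of $v$ in $H$, and all reactions are always feasible.

### A.1 Proof of Theorem 4.1

*Proof.* Create the reaction $m_\star\Rightarrow V$ and, for each vertex $v$, the reaction $v\Rightarrow N(v)$. Draw a uniformly random $k$-element subset $U$ of $V$, and let the set of buyable molecules be $V\setminus U$.

If $U$ is independent, then we can buy $V\setminus U$, make each vertex of $U$ from its neighbours, and make $m_\star$. Conversely, a successful plan must use $m_\star\Rightarrow V$, so it contains every vertex, and it must use $v\Rightarrow N(v)$ for every $v\in U$. Two adjacent vertices in $U$ would then put a cycle in the plan, so $U$ is independent.

Thus $\mathrm{SSP}>0$ if and only if $H$ has an independent set of size $k$. The search graph has $2n+2$ nodes, so the theorem follows from Fact 2.1. ∎

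The buyability model is the one in equation (1), with $n-k$ in place of $k$.

If an acyclic search graph is preferred, add a non-buyable copy $v'$ of each vertex and use the reactions $m_\star\Rightarrow\{v':v\in V\}$, $v'\Rightarrow v$ and $v'\Rightarrow N(v)$ instead. The copy $v'$ can be made exactly when $v\notin U$ or $N(v)\cap U=\emptyset$. This holds for every $v$ if and only if $U$ is independent.

### A.2 Proof of Theorem 4.2

*Proof.* Use the search graph from Theorem 3.1. Set $\lambda=2^n$, let each vertex be buyable independently with probability $\lambda/(1+\lambda)$, and let $m_\star$ never be buyable. The inventory equals a given set $A\subseteq V$ with probability $\lambda^{|A|}/(1+\lambda)^n$, and synthesis fails exactly when the inventory is an independent set. Writing $i_j$ for the number of independent sets of size $j$, we obtain

$$
(1+\lambda)^n\,(1-\mathrm{SSP})=\sum_{j=0}^n i_j\,\lambda^j .
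$$

Since $0\le i_j\le\binom nj<\lambda$, the numbers $i_j$ are the base-$\lambda$ digits of this integer, which has $O(n^2)$ bits. From the exact value of SSP we can therefore read off $i_k$ in polynomial time. Testing whether $i_k>0$ solves the problem of Fact 2.1. ∎

### A.3 Graphs with a bounded number of children

Tripp et al. (2024, Appendix B.1) describe search graphs in which each node has a bounded number of children. Their reduction does not enforce a fixed bound, since one of its reactions has a reactant for every clause. Ours can be made to do so.

List the edges of $H$ as $u_1v_1,\dots,u_tv_t$ and take non-buyable molecules $m_1=m_\star,m_2,\dots,m_t$. Use the reactions $m_i\Rightarrow u_i+v_i$ for $i\le t$ and $m_i\Rightarrow m_{i+1}$ for $i<t$. Every node now has at most two children, there are $O(n+t)$ nodes, and $m_\star$ can still be made exactly when the inventory contains both ends of an edge. The proof of Theorem 3.1 therefore shows that computing SSP is NP-hard on these graphs as well.
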